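# Beyond the Projected Bellman Equation: The Optimal Sample Complexity of Policy Evaluation in Singular Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference (GTD) methods solve a projected Bellman equation. When its feature interaction matrix (FIM) is singular, this equation may say nothing about the value function, and regularization makes the solution unique without making it accurate. We determine how many independent transitions are needed, by any algorithm, to find the true projected solution when nothing is assumed about the FIM. With $S$ states, $q$ features and approximation error $\eta\in[0,1]$, under concentrability and at fixed discount and accuracy, the answer is
$$\Theta\left(S^{2/3}q^{1/3}+\frac{\eta^2S}{\log(2+\eta^6S/q)}\right).$$
Exact features therefore reduce the cost to $S^{2/3}q^{1/3}$. Even arbitrary features need only $S/\log(2+S/q)$ transitions, so most states may go unobserved. The same arguments give the optimal sample complexity of offline control under realizability and concentrability. They also locate, at order $S/\log S$, the sample size at which the worst-case approximation factor of on-policy TD learning can be removed.

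## 1 Introduction

Temporal-difference (TD) learning with linear features can diverge on off-policy data [1, 2]. GTD2 [3] restores convergence when the FIM is nonsingular. Na and Lee [4] recently removed this condition with a regularized method, R-GTD, and bounded the distance from its limit to the *true projected solution*, the best linear approximation of the value function. Their bound need not be small, however much data is available. This is unavoidable for methods built on the same feature moments: singularity can destroy identifiability even when the value function is exactly linear [5, 6].

The remaining question is what singularity costs when all algorithms are allowed. Sample sizes independent of the number of states $S$ are known under a nonsingular FIM [5, 7], and under strong forms of coverage [8, 9]. Chen and Jiang [10] conjectured that realizability and ordinary concentrability do not suffice. Foster et al. [11] confirmed this with a lower bound of order $S^{1/3}$. To our knowledge, no upper bound better than the tabular $O(S)$ was known, so it was unclear whether a realizable class helps at all. For inexact features, Mou et al. [12] showed that the approximation factor of TD cannot be improved when the ambient dimension is polynomially larger than the sample size. This leaves open the sample size at which the true projected solution becomes attainable.

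We settle both questions. Our estimators use information that feature moments discard, namely repeated visits to the same state. They weight these visits so as to compensate for states that were never observed. Appendix H compares the results and techniques with earlier work.

The contributions are as follows.

**(a)** We give two estimators with finite-sample bounds that do not involve the FIM. One covers nonlinear function classes. The other reaches the true projected solution with no assumption on the quality of the features.

**(b)** We prove matching lower bounds jointly in $S$, $q$ and $\eta$, with no logarithmic gap.

**(c)** We deduce optimal sample sizes for offline control, for evaluation with a known sampling distribution, and for improving on the on-policy TD fixed point.

## 2 Preliminaries

### 2.1 Markov decision process

Consider a Markov decision process with at most $S$ states, possibly random rewards in $[-1,1]$, and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A target policy $\pi$ has transition matrix $P$, mean reward $R$ and value function $V=R+\gamma PV$.

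The data are independent transitions $(s,a,r,s')$ with $s\sim d$ and $a\sim\beta(\cdot\mid s)$. States are observed, and $d$ is unknown unless stated otherwise. The behavior policy $\beta$ covers $\pi$, and the ratio $\rho=\pi(a\mid s)/\beta(a\mid s)$ is known and at most $\bar\rho$.

Write $\|f\|_\mu^2=\sum_s\mu(s)f(s)^2$. Accuracy is measured under an evaluation distribution $\nu$. The letter $c$ denotes positive absolute constants that may change between occurrences.

**Assumption 2.1 (concentrability).** For all $j\ge0$, $\nu P^j\le Cd$ entrywise.

Let $\Phi$ be a feature matrix with $q$ columns, and let $\Pi$ be the orthogonal projection onto its range in $L^2(\nu)$. The true projected solution is $\Pi V$. For $\nu=d$, it is the benchmark used in [4].

Put $\mathcal F_\Phi=\{\Phi\theta:\|\Phi\theta\|_\infty\le H\}$. The features have *approximation error at most* $\eta$ if some $f\in\mathcal F_\Phi$ satisfies
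$$\|f-V\|_d+\|f-V\|_{dP}\le\eta. \tag{1}$$
The Bellman residual $g_f=R+\gamma Pf-f$ equals $(\gamma P-I)(f-V)$. Hence (1) and Jensen's inequality give $\|g_f\|_d\le\eta$.

### 2.2 Review of GTD2 and R-GTD

With $D=\operatorname{diag}(d)$, define
$$M=\Phi^\top D(\gamma P-I)\Phi,\qquad B=\Phi^\top D\Phi,\qquad b=\Phi^\top DR.$$
The matrix $M$ is the FIM. GTD2 minimizes $\|M\theta+b\|_{B^{-1}}^2$, and R-GTD adds a positive multiple of $\theta^\top B\theta$. If $M=0$, the R-GTD solution is zero for every reward. We therefore study the following problem, in which $M$ is unrestricted.

**Problem 1.** Given $\Phi$, $\nu$, the numerical parameters and $n$ transitions, return $\hat\theta$ such that
$$\|\Phi\hat\theta-\Pi V\|_\nu\le\varepsilon$$
with probability at least $0.9$, on every instance satisfying Assumption 2.1 and (1).

Let $n^*(S,q,\eta)$ be the least $n$ for which this is possible.

## 3 Count-corrected Bellman estimators

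We first construct an estimate of the conditional expectation given the state. We then use it in two ways: to minimize a Bellman residual, and to run value iteration.

A *batch* consists of $\mathrm{Poi}(m)$ transitions. Its visit counts $N_s$ are independent Poisson variables with means $\lambda_s=md(s)$. Replacing missing observations by zero loses most states with $\lambda_s\ll1$. The following weights lower that threshold to $1/L$, for a parameter $L\ge1$:
$$h(j)=1-\frac{2(-4L)^j\,j!}{(2j+2)!},\qquad j=0,1,2,\dots$$

**Proposition 3.1.** We have $h(0)=0$ and $|h(j)-1|\le e^{2L}2^{-j}$. For $N\sim\mathrm{Poi}(\lambda)$ with $\lambda>0$,
$$\omega(\lambda):=\mathbb E\,h(N)=1-e^{-\lambda}\frac{\sin^2\sqrt{L\lambda}}{L\lambda},\qquad \frac{L\lambda}{3+L\lambda}\le\omega(\lambda)\le1.$$

Write $\omega_s=\omega(\lambda_s)$, with $\omega(0)=0$. Summing over the support of $d$ gives
$$\sum_s d(s)(1-\omega_s)\le\frac{3S}{mL},\qquad \sum_s\frac{d(s)}{\omega_s}\le1+\frac{3S}{mL}. \tag{2}$$

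For a bounded function $\xi$ of a transition, let $(\widehat{\mathsf E}\xi)(s)$ be $h(N_s)$ times the average of $\xi$ over the batch transitions that start at $s$. It is zero if there are none.

**Lemma 3.2.** The variables $(\widehat{\mathsf E}\xi)(s)$ are independent across states and have means $\omega_s\mathbb E[\xi\mid s]$. After centering, their sub-Gaussian norms are at most $c\,e^{2L}\|\xi\|_\infty/\sqrt{\lambda_s}$.

Both statements are proved in Appendix B. Let $\delta_f=\rho(r+\gamma f(s'))-f(s)$ be the TD error, so that $\mathbb E[\delta_f\mid s]=g_f(s)$.

> **Algorithm 1: count-corrected residual minimization**
>
> 1. Construct $\widehat{\mathsf E}$ from one batch.
> 2. Draw $m$ further transitions, with starting states $s_i$ and TD errors $\delta_{f,i}$.
> 3. Return a minimizer $\hat f$ over the class $\mathcal F$ of $\;Z(f)=\frac1m\sum_{i=1}^m\delta_{f,i}\,(\widehat{\mathsf E}\delta_f)(s_i)$.

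The expected objective is $\sum_s d(s)\omega_s g_f(s)^2$. Residuals at different states cannot cancel in this sum, as they can in $M\theta+b$.

> **Algorithm 2: count-corrected value iteration**
>
> 1. Set $V_0=0$.
> 2. For $j=1,\dots,k$, use a fresh batch to compute $V_j=\widehat{\mathsf E}\,[\rho(r+\gamma V_{j-1}(s'))]$.
> 3. Return $\Pi V_k$.

The vector $V_k$ may be zero at most states and very large at others. Only its projection needs to be accurate.

## 4 Sample complexity

This section first bounds the errors of the two algorithms and then shows that the resulting sample sizes are optimal.

### 4.1 Error bounds to the true projected solution

**Theorem 4.1.** Let $\mathcal F$ be $\mathcal F_\Phi$, or any set of at most $2^q$ functions bounded by $H$. Suppose that $\min_{f\in\mathcal F}\|g_f\|_d\le\eta$. With probability at least $0.95$, Algorithm 1 satisfies
$$\Big(\sum_s d(s)|g_{\hat f}(s)|\Big)^2\le\Big(1+\frac{3S}{mL}\Big)\Big(\eta^2+c\bar\rho^2H^2e^{2L}\sqrt{\frac qm}\Big). \tag{3}$$
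Under Assumption 2.1, moreover, $\|\hat f-V\|_\nu^2\le2CH^2\sum_s d(s)|g_{\hat f}(s)|$.

**Theorem 4.2.** Suppose that $\nu P^j\le Cd$ for $0\le j<k$. For arbitrary features, Algorithm 2 satisfies
$$\big(\mathbb E\|\Pi V_k-\Pi V\|_\nu^2\big)^{1/2}\le\gamma^kH+H^2\sqrt{\frac{3CS}{mL}}+c\,(3\bar\rho e^{2L})^k\sqrt{\frac{Ckq}{m}}. \tag{4}$$

The proofs are in Appendices C and D. In both bounds, increasing $L$ reduces the effect of unseen states at an exponential cost in variance.

### 4.2 Optimality

**Theorem 4.3 (main result).** There are absolute constants $C_0$ and $S_0$ with the following property. Fix $\gamma\in(0,1)$, $\bar\rho\ge1$, $C\ge C_0$ and $0<\varepsilon\le\gamma^6/32$. Uniformly over $1\le q\le S/S_0$ and $0\le\eta\le1$,
$$n^*(S,q,\eta)=\Theta\left(S^{2/3}q^{1/3}+\frac{\eta^2S}{\log(2+\eta^6S/q)}\right). \tag{5}$$
With no restriction on the approximation error, the sample complexity is $\Theta(S/\log(2+S/q))$. The implied constants depend only on $\gamma,\bar\rho,C,\varepsilon$.

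The proof is in Appendix E. Approximation error costs nothing up to order $(q/S)^{1/6}$. Beyond that point it determines the sample size. Once $\eta$ is any fixed positive constant, knowing that the features are accurate saves only a constant factor.

### 4.3 Consequences

Algorithm 1 also applies to the Bellman optimality equation. This gives the sharp quantitative form of the conjecture in [10]. In the next two statements, the parameters are as in Theorem 4.3.

**Corollary 4.4 (offline control).** Let $S$ count state–action pairs, and let $(s,a)\sim d$. Suppose that every policy started from $\nu$ has state–action distribution at most $Cd$ at every time. Suppose also that $Q^*$ lies in a given class of at most $2^q$ functions bounded by $H$. The worst-case sample complexity of finding, with probability $0.9$, a policy that is $\varepsilon$-optimal from $\nu$ is $\Theta(S^{2/3}q^{1/3})$.

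The lower bound of [11] holds even when $d$ is known, so we also solve that variant.

**Proposition 4.5 (known sampling distribution).** If $d$ is given and $\eta$ is below a positive constant depending on $\gamma,C,\varepsilon$, the sample complexity of Problem 1 is $\Theta(\sqrt{Sq})$.

Finally, take $\nu=d$ to be the unknown stationary distribution of $\beta$. When $\beta=\pi$, the TD fixed point has error at most $(1-\gamma^2)^{-1/2}\|\Pi V-V\|_d$ [2].

**Theorem 4.6 (stationary sampling).** In this setting, fix $\gamma\in[1/2,1)$ and $\bar\rho$, and consider one feature $\phi$ with $|\phi|\le1$ and $\|\phi\|_d\ge1/2$.

1. For every fixed $\varepsilon>0$, $O(S/\log S)$ transitions suffice to estimate $\Pi V$ within $\varepsilon$ with probability $0.9$. Neither Assumption 2.1 nor (1) is needed.
2. There is $c_\gamma>0$ such that, for large $S$, every estimator using at most $c_\gamma S/\log S$ transitions has an instance with $\beta=\pi$ and $\|\Pi V-V\|_d\ge c_\gamma$ on which, with probability at least $0.4$,
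$$\|\phi\hat\theta-V\|_d\ge\frac{2}{3\sqrt{1-\gamma^2}}\,\|\Pi V-V\|_d.$$

These results are proved in Appendices F and G.

## 5 Conclusion and limitations

We determined the sample complexity of reaching the true projected solution without any condition on the FIM. It is polynomial in the number of states, but sublinear whenever $q=o(S)$.

The bounds are sharp in $S$, $q$ and $\eta$. We do not claim optimal dependence on the horizon, the concentrability coefficient or the accuracy. The lower bound in Theorem 4.3 uses a nonstationary $d$ that differs from $\nu$, and all lower bounds concern independent transitions rather than trajectories. The estimators store visited states, so they do not have the $O(q)$ memory of GTD. The minimization in Algorithm 1 need not be convex.

## References

[1] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

[2] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation, and Optimal stopping of Markov processes. *IEEE Trans. Automatic Control*, 1997 and 1999.

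[3] R. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.

[4] H. Na and D. Lee. R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599, 2026.

[5] J. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 2023.

[6] P. Amortila, N. Jiang and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. ICML, 2023.

[7] P. Amortila, A. Huang, A. Krishnamurthy and N. Jiang. A unifying view of coverage in linear off-policy evaluation. ICLR, 2026.

[8] T. Xie and N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

[9] Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.

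[10] J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.

[11] D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.

[12] W. Mou, A. Pananjady and M. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Math. Oper. Res.*, 2023.

[13] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith and P. White. Testing closeness of discrete distributions. *JACM*, 2013.

[14] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. STOC, 2021.

[15] C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. COLT, 2022.

[16] G. Valiant and P. Valiant. Estimating the unseen. STOC, 2011.

[17] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Information Theory*, 2016.

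[18] A. Orlitsky, A. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[19] C. Ma, B. Zhu, J. Jiao and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Information Theory*, 2022.

[20] Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy. Causal inference with high-dimensional discrete covariates. Preprint, 2024.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Mathematical preliminaries

We use the Hoeffding and Bernstein inequalities, and the fact that squared sub-Gaussian norms of independent centered variables add up to an absolute factor [21, Chapter 2]. We also use three other standard facts.

**Poisson vectors.** For two vectors of independent Poisson variables with summable means $\Lambda_+(v)$ and $\Lambda_-(v)$, the total variation distance satisfies
$$\mathrm{TV}\le\sum_v|\Lambda_+(v)-\Lambda_-(v)|,\qquad \mathrm{TV}^2\le\sum_v\frac{(\Lambda_+(v)-\Lambda_-(v))^2}{4\min\{\Lambda_+(v),\Lambda_-(v)\}}. \tag{6}$$
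The first bound follows by coupling. The second follows because the Hellinger affinity is $\exp(-\frac12\sum_v(\sqrt{\Lambda_+(v)}-\sqrt{\Lambda_-(v)})^2)$.

**Markov's polynomial inequality.** A polynomial $p$ of degree at most $\ell$ satisfies $\max_{[0,u]}|p'|\le(2\ell^2/u)\max_{[0,u]}|p|$.

**Nets for quadratic forms.** The unit ball of a normed space of dimension $k$ has a $1/8$-net with at most $17^k$ points. If a quadratic form $Q$ has $\sup|Q|=K$ on the ball, polarization gives $|Q(x)-Q(y)|\le4K\|x-y\|$ there. Hence $K$ is at most twice the maximum of $|Q|$ on the net.

## Appendix B: Proofs of Proposition 3.1 and Lemma 3.2

**Proposition 3.1.** The formula for $\omega$ follows from
$$\frac{\sin^2\sqrt y}{y}=\sum_{j\ge0}\frac{2(-4y)^j}{(2j+2)!}.$$
Since $(2j+1)\binom{2j}{j}\ge4^j$, we have $(2j+2)!\ge2\cdot4^j(j!)^2$. Therefore $|h(j)-1|\le L^j/j!\le e^{2L}2^{-j}$.

Next, $1/\sin^2y\ge1/y^2+1/3$ for $y>0$. For $y<\pi$ this follows from the Laurent series of $1/\sin^2y$, whose coefficients are nonnegative. For $y\ge\pi$ the right side is below one. Thus $0\le1-\omega(\lambda)\le3/(3+L\lambda)$. ∎

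**Lemma 3.2.** Independence follows from Poisson splitting, and the mean follows by conditioning on $N_s$.

Normalize so that $|\xi|\le1$. Put $\lambda=\lambda_s$ and $X=(\widehat{\mathsf E}\xi)(s)-\mathbb E[\xi\mid s]$. Always $|X|\le2e^{2L}$. If $N_s\ge\lambda/2$ and $\bar\xi$ is the sample average, then $2^{-\lambda/2}\le\lambda^{-1/2}$ gives
$$|X|\le e^{2L}/\sqrt\lambda+|\bar\xi-\mathbb E[\xi\mid s]|.$$
For $2\le t\le2\sqrt\lambda$, the Poisson lower tail and Hoeffding's inequality yield
$$\Pr\big(|X|>te^{2L}/\sqrt\lambda\big)\le e^{-\lambda/8}+2e^{-t^2/16}\le3e^{-t^2/32}.$$
For $t>2\sqrt\lambda$ the probability is zero. This bounds the sub-Gaussian norm of $X$, and centering changes it by at most an absolute factor. ∎

## Appendix C: Proof of Theorem 4.1

Put $G=2\bar\rho H$, so that $|\delta_f|\le G$, and let $\mathcal E(f)=\sum_sd(s)\omega_sg_f(s)^2$. Then
$$Z(f)-\mathcal E(f)=\big(Z(f)-\mathbb E[Z(f)\mid\text{batch}]\big)+\sum_sd(s)g_f(s)\big((\widehat{\mathsf E}\delta_f)(s)-\omega_sg_f(s)\big). \tag{7}$$
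Given the batch, the first term is a centered average of $m$ independent variables bounded by $2e^{2L}G^2$. By Lemma 3.2, the squared sub-Gaussian norm of the second term is at most
$$c\sum_s\frac{d(s)^2G^4e^{4L}}{md(s)}=\frac{cG^4e^{4L}}m.$$
For a finite class, a union bound gives, with probability $0.95$,
$$\sup_{f\in\mathcal F}|Z(f)-\mathcal E(f)|\le cG^2e^{2L}\sqrt{q/m}.$$

For $\mathcal F_\Phi$, replace the reward $r$ by $tr$. Then (7) is a quadratic form in $(t,f)$, on a space of dimension at most $q+1$ with norm $\max\{|t|,\|f\|_\infty/H\}$. The pointwise estimate holds throughout its unit ball. The net argument of Appendix A gives the same uniform bound.

Since $\omega_s\le1$, some $f\in\mathcal F$ has $\mathcal E(f)\le\eta^2$. Hence $\mathcal E(\hat f)\le\eta^2+cG^2e^{2L}\sqrt{q/m}$. By Cauchy–Schwarz,
$$\Big(\sum_sd(s)|g_{\hat f}(s)|\Big)^2\le\mathcal E(\hat f)\sum_s\frac{d(s)}{\omega_s}.$$
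Together with (2), this proves (3).

Finally, $V-\hat f=\sum_{j\ge0}\gamma^jP^jg_{\hat f}$. Concentrability gives $\sum_s\nu(s)|V(s)-\hat f(s)|\le CH\sum_sd(s)|g_{\hat f}(s)|$. Multiplying by $\|V-\hat f\|_\infty\le2H$ proves the last assertion. ∎

## Appendix D: Proof of Theorem 4.2

Let $\Omega=\operatorname{diag}(\omega_s)$ and $\bar V_j=\mathbb EV_j$. The batches are independent, so $\bar V_j=\Omega(R+\gamma P\bar V_{j-1})$ and $\|\bar V_j\|_\infty\le H$.

**(a) Bias.** Unrolling the recursion gives
$$V-\bar V_k=\gamma^kP^kV+\sum_{i<k}\gamma^iP^i(I-\Omega)(R+\gamma P\bar V_{k-1-i}).$$
For $i<k$, Jensen's inequality gives $\|P^if\|_\nu^2\le C\|f\|_d^2$. Also $|R+\gamma P\bar V_j|\le H$. By (2), $\|V-\bar V_k\|_\nu$ is at most the sum of the first two terms of (4). Projection does not increase this norm.

**(b) Fluctuation.** Let $\zeta_j=V_j-\Omega(R+\gamma PV_{j-1})$. These are martingale differences, and
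$$V_k-\bar V_k=\sum_{j=1}^k(\gamma\Omega P)^{k-j}\zeta_j.$$
By induction, $1+\|V_j\|_\infty\le(3\bar\rho e^{2L})^j$. Put $U=(3\bar\rho e^{2L})^k$. Given the earlier batches, Lemma 3.2 shows that the coordinates of $\zeta_j$ are independent, with variances at most $cU^2/(md(s))$. They vanish where $d(s)=0$.

Fix $\psi$ with $\|\psi\|_\nu=1$, and write $K=(\gamma\Omega P)^{k-j}$. Then $\langle\psi,K\zeta_j\rangle_\nu=\sum_sv(s)\zeta_j(s)$, where $v(s)=\sum_y\nu(y)\psi(y)K(y,s)$. Since $0\le K\le P^{k-j}$ entrywise, Cauchy–Schwarz gives
$$v(s)^2\le Cd(s)\sum_y\nu(y)\psi(y)^2K(y,s).$$
Thus $\sum_sv(s)^2/d(s)\le C$, and the inner product has variance at most $cCU^2/m$. Sum over the $k$ martingale differences and over an orthonormal basis of the feature space. This gives $\mathbb E\|\Pi(V_k-\bar V_k)\|_\nu^2\le cCkqU^2/m$. ∎

## Appendix E: Proof of Theorem 4.3

### E.1 Upper bound

By Markov's inequality, capping the Poisson sample size at 100 times its mean adds at most $0.01$ to the failure probability. It therefore suffices to bound $m$. Below, $K\ge1$ is a large constant depending on the fixed parameters.

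For arbitrary features, choose $k$ with $\gamma^kH\le\varepsilon/30$ and run Algorithm 2 with
$$L=1+\frac{\log(2+S/q)}{8k},\qquad m=\frac{KS}{\log(2+S/q)}.$$
Then $S/(mL)\le8k/K$ and $e^{4kL}q/m\le ce^{4k}/K$. For large $K$, (4) is at most $\varepsilon/10$, and Markov's inequality finishes the argument. This also proves the upper bound in (5) whenever $\eta$ exceeds a fixed positive constant.

For smaller $\eta$, put
$$T=\eta^6S/q,\qquad a=(S/q)^{1/3},\qquad y=1+\frac{T^{1/3}}{\log(2+T)}.$$
The expression in (5) equals $qa^2y$. Run Algorithm 1 with $m=\lceil Kqa^2y\rceil$ and $L=1+\log(2+T)/16$. Since $y\ge c(2+T)^{1/4}$,
$$e^{2L}\le c\sqrt y,\qquad \frac{3\eta^2S}{mL}\le\frac{48}K,\qquad\Big(1+\frac{3S}{mL}\Big)\sqrt{\frac qm}\le\frac4{\sqrt{Ky}}.$$
The right side of (3) is therefore at most $\eta^2+48/K+c\bar\rho^2H^2/\sqrt K$. If $\eta\le\varepsilon^2/(4CH^2)$ and $K$ is large, then $\|\hat f-\Pi V\|_\nu\le\|\hat f-V\|_\nu\le\varepsilon$.

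### E.2 Indistinguishable populations of states

The lower bound uses many rarely visited states, which we call *dust*. A single visit to a dust state is uninformative. We hide the information in repeated visits by adding more frequently visited states.

A *type* is a probability vector $t$ on a finite set of observations. A *cell* $(\lambda,t)$ has intensity $\lambda$ and produces $\mathrm{Poi}(\lambda)$ independent observations from $t$. Given $m>0$, the *population* with measure $\mathfrak m$ is the Poisson point process of cells with mean measure $(m/\lambda)\,\mathfrak m(d\lambda,dt)$. Its *profile* records how many cells produce each nonzero vector of observation counts.

**Lemma E.1.** Let $\tau_+$ and $\tau_-$ be finitely supported distributions on types with a common mean $\bar t$, and let $0<x\le1$. For a sign $\sigma$, call $\delta_x\otimes\tau_\sigma$ the dust and $\delta_u\otimes\delta_{\bar t}$ the *mask at* $u$. Let TV denote the distance between the profiles for the two signs.

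**(i)** If every type satisfies $t\le2\bar t$, the dust plus the mask at $1$ gives $\mathrm{TV}\le7x\sqrt m$.

Now let $\ell\ge1$ be an integer, put $u=\ell/100$, and suppose that $\vartheta:=200\ell x<1$. There is a signed measure $\alpha=\alpha^+-\alpha^-$ on $[x,u]$, of total variation at most $\vartheta$, for which the *decoys* $\alpha^-\otimes\tau_\sigma+\alpha^+\otimes\tau_{-\sigma}$ have the following properties.

**(ii)** If every type satisfies $t\le2\bar t$, the dust, decoys and mask at $u$ give $\mathrm{TV}\le\vartheta\sqrt m\,e^{-\ell/2}$.

**(iii)** The dust and decoys alone give $\mathrm{TV}\le2\vartheta m\,e^{-\ell/2}$.

*Proof.* Let $p$ have degree at most $\ell$, with $p(0)=0$. Markov's polynomial inequality gives $\max_{[0,x]}|p|\le\vartheta\max_{[0,u]}|p|$. Since $\vartheta<1$, it follows that $|p(x)|\le\vartheta\max_{[x,u]}|p|$. The Hahn–Banach and Riesz theorems provide $\alpha$ with total variation at most $\vartheta$ and $\int p\,d\alpha=p(x)$ for all such $p$.

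Put $\kappa=\delta_x-\alpha$ in (ii) and (iii), and put $\kappa=\delta_x$, $u=1$ in (i). In each case, the two population measures differ by $\kappa\otimes(\tau_+-\tau_-)$.

By Poisson marking, the profile entries are independent Poisson variables. For a count vector $v$ with total $j$, their means differ by
$$m\,c_j\int\mathrm{Mult}_j(v;t)\,(\tau_+-\tau_-)(dt),\qquad c_j=\int\frac{e^{-\lambda}\lambda^{j-1}}{j!}\,\kappa(d\lambda),$$
where $\mathrm{Mult}_j$ is the multinomial probability. For $j=1$ this vanishes, because $\tau_+$ and $\tau_-$ have the same mean.

When the mask is present, it contributes $me^{-u}u^{j-1}\mathrm{Mult}_j(v;\bar t)/j!$ to both means. If $t\le2\bar t$, then $\mathrm{Mult}_j(v;t)\le2^j\mathrm{Mult}_j(v;\bar t)$. Hence (6) gives
$$\mathrm{TV}^2\le me^u\sum_{j\ge2}c_j^2\,j!\,(4/u)^{j-1}. \tag{8}$$
In (i), $|c_j|\le x/j!$ for $j\ge2$. Thus (8) is at most $e^5mx^2/4\le49mx^2$.

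In the other cases, the moments of $\kappa$ of orders $1,\dots,\ell$ vanish. Its moment of any order $l>\ell$ is at most $2\vartheta u^l$ in absolute value. Expand $e^{-\lambda}=\sum_i(-\lambda)^i/i!$. For $j\ge2$, only terms with $i+j-\ell-2\ge0$ remain, so
$$|c_j|\le\frac{2\vartheta u^{j-1}}{j!}\sum_{i\ge0}\frac{u^i}{i!}2^{i+j-\ell-2}=\vartheta2^{-\ell}e^{2u}\frac{(2u)^{j-1}}{j!}.$$
Substitution in (8) gives $\mathrm{TV}^2\le m\vartheta^24^{-\ell}e^{21u}\le m\vartheta^2e^{-\ell}$, which is (ii). The first bound in (6) gives $\mathrm{TV}\le2m\vartheta2^{-\ell}e^{4u}$, which implies (iii). ∎

### E.3 One block

We build a random process with one action, one feature and at most $J=\lfloor S/q\rfloor$ states. It hides a sign $\sigma$. Each state has a *weight*, and a state of weight $\mu$ is sampled $\mathrm{Poi}(m\mu)$ times. We choose a small absolute constant $c_1$ first, and then take $S_0$ large.

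**Parameters.** Let $w=\lfloor J^{1/20}\rfloor$, and let $J_1\in[J/7,J/6]$ be a multiple of $w$. Put
$$T=\eta^6J,\qquad m=c_1\max\Big\{J^{2/3},\frac{\eta^2J}{\log(2+T)}\Big\},\qquad x=\frac{4m}{J_1}.$$
We use the corresponding part of Lemma E.1 in three cases.

- **Case (i):** $m=c_1J^{2/3}$. There are no decoys, and we set $\vartheta=0$. Here $\mathrm{TV}^2\le c\,c_1^3$.
- **Case (ii):** $c_1J^{2/3}<m\le J^{0.7}$. Take $\ell=\lceil\log(2+T)\rceil$. Then $\vartheta\le c\,c_1\eta^2$ and $\mathrm{TV}^2\le c\,c_1^3T/(2+T)$.
- **Case (iii):** $m>J^{0.7}$. Then $\eta^2\ge J^{-0.3}$, so $T\ge J^{0.1}$. Take $\ell=\lceil20\log(2+T)\rceil\ge2\log J$. Again $\vartheta\le c\,c_1\eta^2$, and $\mathrm{TV}\le2\vartheta$.

For small $c_1$, the two profiles are within $0.01$ in every case.

**Types.** There is an absorbing sink with reward $0$ and weight $1$. There is also a state $\mathsf z$ of weight $0$, which pays $\sigma$ and moves to the sink. Each cell is a state with one of the following outcome distributions.

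| Type | Reward $+1$, to sink | Reward $-1$, to sink | Reward $0$, to $\mathsf z$ |
|---|---|---|---|
| $\mathrm A_\sigma$ | $1/2+\sigma\gamma/8$ | $1/2-\sigma\gamma/8$ | $0$ |
| $\mathrm B_\sigma$ | $1/4-\sigma\gamma/8$ | $1/4+\sigma\gamma/8$ | $1/2$ |
| $\bar t$ | $3/8$ | $3/8$ | $1/4$ |

Let $\tau_\sigma$ be uniform on $\{\mathrm A_\sigma,\mathrm B_\sigma\}$. Its mean is $\bar t$, so each type is at most $2\bar t$. All three rows have value $\sigma\gamma/4$. We call decoys of type $\mathrm A_{-\sigma}$ or $\mathrm B_{-\sigma}$ *wrong*. Their values differ from $\sigma\gamma/4$ by $\gamma/2$.

Arrange $J_1$ slots in columns of $w$ slots each, and place the cells in uniformly random distinct slots. Unused slots have type $\bar t$ and weight $0$. We condition on the following event:

1. There are at most $J_1$ cells.
2. Their total intensity is at most $10^3m$, and that of the wrong cells is at most $10^3\vartheta m$.
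3. Every column contains at least $w/16$ dust cells of type $\mathrm A_\sigma$.

This event has probability at least $0.99$. Indeed, the number of cells is Poisson with mean at most $(1+\vartheta)J_1/4+100m\le J_1/2$. The two intensities have means at most $3m$ and $\vartheta m$, so Markov's inequality applies. The number of dust cells of type $\mathrm A_\sigma$ is $\mathrm{Poi}(J_1/8)$. Poisson and hypergeometric tail bounds then give the third condition with failure probability at most $cJe^{-cw}$.

Every wrong cell has intensity at least $x$. Hence there are at most $250\vartheta J_1$ of them.

**The entrance in cases (i) and (ii).** Give a cell of intensity $\lambda$ weight $\lambda/m$. Put four layers of $J_1$ states before the slots, with the same column structure and with weight $1/J_1$ per state. Within each column, each layer is mapped to the next, and the last to the slots, by independent uniform permutations.

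In each column, choose exactly $\lceil w/16\rceil$ dust cells of type $\mathrm A_\sigma$. A start state $\mathsf o$ of weight $1$ moves uniformly to their ancestors in the first layer. All these transitions have reward zero, so $V(\mathsf o)=\sigma\gamma^6/4$.

The probability that some column is sampled in all four layers is at most
$$(J_1/w)(mw/J_1)^4\le cJ^{-1/20}\le0.01.$$
This event depends only on the sample counts in those layers. Outside it, every column has an unobserved permutation. Averaging over that permutation makes the chosen ancestors a uniform subset of the prescribed size, independent of the population and the other permutations. The samples from $\mathsf o$ and the four layers then have a law that depends neither on $\sigma$ nor on the cells.

**The entrance in case (iii).** Give a cell weight $\lambda/(2m)$. Let $\mathsf o$ move directly, with reward zero, to the cells of types $\mathrm A_+$ and $\mathrm A_-$ in proportion to their weights. Give $\mathsf o$ the sum of those weights, which is at least $1/8$. The numbers of observed entries into these cells are then independent $\mathrm{Poi}(\lambda/2)$ variables.

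To apply Lemma E.1(iii), halve the outcome probabilities in the table. Assign the other half to an observation "entry" for type A, and to a dummy observation for type B. The mean types still agree, and revealing dummy observations can only help the estimator. The wrong cells have total weight at most $500\vartheta$, so
$$V(\mathsf o)=\frac{\sigma\gamma^2}4\,(1-O(\vartheta)),$$
with an absolute implied constant.

**Indistinguishability.** Before conditioning, the labelled cell data are obtained from the profile by a uniformly random placement, which does not depend on $\sigma$. Conditioning changes each of the two laws by at most $0.01$. In all three cases, the block data for the two signs are therefore within total variation $0.1$, and
$$\sigma V(\mathsf o)\ge\gamma^6/8. \tag{9}$$

**Coverage.** Starting from $\mathsf o$, the state $\mathsf z$ is never reached. At every time, the probability of each state is at most 16 times its weight. In cases (i) and (ii), this holds because at least $J_1/16$ cells are chosen and each has weight $4/J_1$. In case (iii), it holds because $\mathsf o$ has weight at least $1/8$.

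**The feature.** Let $\phi$ equal $1$ at $\mathsf z$, $0$ at the sink, and $\gamma^{j+1}/4$ at states $j\ge0$ steps before the slots. This feature does not depend on any random choice.

In case (i), $V=\sigma\phi$ everywhere. In case (ii), the exceptions are the wrong cells and their ancestors. In case (iii), they are the wrong cells and $\mathsf o$, where the error is $O(\vartheta)$. Apart from $\mathsf o$, the exceptional states have total weight and total incoming weight $O(\vartheta)$, and errors at most one.

### E.4 Combining the blocks

Take $q$ independent blocks with independent uniform signs $\sigma_i$, and extend each feature by zero outside its block. Let $\nu$ be uniform on the start states, and let $d$ be the normalized weights. The total weight $W$ lies in $[q,1010q]$. Hence Assumption 2.1 holds with an absolute constant $C_0$.

The function $\sum_i\sigma_i\phi_i$ satisfies (1) with error at most $c\sqrt\vartheta\le\eta$. The features span all functions on the start states, so $\Pi V=V$ there.

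The total number of samples is $\mathrm{Poi}(mW)$, which exceeds $mq/2$ with probability $0.99$. Given their number, the samples in random order are independent transitions with $s\sim d$. A solution to Problem 1 with $n\le mq/2$ would therefore succeed in this experiment with probability at least $0.89$.

Guess $\sigma_i$ from the sign of the estimate at the $i$th start state. By (9), on success at most a fraction $(8\varepsilon/\gamma^6)^2\le1/16$ of the guesses are wrong. The expected fraction is thus below $0.2$. But the blocks are independent and each has total variation at most $0.1$, so every guess is wrong with probability at least $0.45$.

This contradiction gives $n^*>mq/2$, which is the lower bound in (5). Taking $\eta=1$ gives the lower bound for unrestricted features. ∎

In case (i), the vector $(\gamma P-I)\phi$ equals $-\gamma/4$ on type A and $+\gamma/4$ on type B. It vanishes at all other sampled states. The contributions to the FIM therefore cancel in expectation, which is how singularity enters the construction.

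## Appendix F: Proofs of Corollary 4.4 and Proposition 4.5

**Corollary 4.4.** Run Algorithm 1 on state–action pairs, with
$$\delta_f=r+\gamma\max_{a'}f(s',a')-f(s,a),\qquad g_f=\mathbb E[\delta_f\mid s,a].$$
The proof of (3) for finite classes uses only the boundedness of $\delta_f$. It therefore applies with $\eta=0$ and $L=1$.

By telescoping, the value of any policy is at most
$$\mathbb E_\nu\max_af(s,a)+\sum_{j\ge0}\gamma^j\,\mathbb E\,g_f(s_j,a_j),$$
with equality for the policy greedy with respect to $f$. That policy consequently loses at most $2CH\sum d\,|g_f|$. By (3), $O(S^{2/3}q^{1/3})$ samples suffice.

For the lower bound, use case (i) of Appendix E. At each start state, add an action of weight $1$ and feature $0$ that moves to the sink with reward zero. All-policy concentrability holds with an absolute constant, and $Q^*=\sum_i\sigma_i\phi_i$ belongs to a class of size $2^q$. A wrong initial action costs at least $\gamma^6/8$. Sampling from an $\varepsilon$-optimal policy thus guesses the signs with average error at most $1/4$. Since $0.11+1/4<0.45$, the argument of Appendix E.4 applies. ∎

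**Proposition 4.5.** Set $\omega_s=\min\{1,Sd(s)\}$. On the support of $d$, replace $h(N_s)$ by $\kappa_s\mathbf 1\{N_s\ge1\}$, where
$$\kappa_s=\frac{\omega_s}{1-e^{-\lambda_s}}\le\omega_s\Big(1+\frac1{\lambda_s}\Big)\le\kappa:=1+\frac Sm.$$
Then (7) still holds, and $\sum_sd(s)/\omega_s\le2$.

With probability $0.99$, $\sum_sd(s)\kappa_s^2\mathbf 1\{N_s\ge1\}\le100\kappa$. On this event, for every $f$, the summands of $Z(f)$ are bounded by $\kappa G^2$ and have conditional second moments at most $100\kappa G^4$.

In the second term of (7), states with $\lambda_s\le1$ contribute independent terms bounded by $4G^2/m$, with total variance at most $2G^4/m$. For the other states $\kappa_s\le2$, and the proof of Lemma 3.2 bounds the sub-Gaussian norm of their sum by $cG^2/\sqrt m$. Bernstein's inequality and the net argument give, with probability $0.95$,
$$\sup_f|Z(f)-\mathcal E(f)|\le cG^2\big(\sqrt{\kappa q/m}+\kappa q/m\big).$$
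This is arbitrarily small when $m$ is a large multiple of $\sqrt{Sq}$. The rest of Appendix C gives the upper bound.

For the lower bound, use the four-layer block with $m=c_1\sqrt J$. Give every slot weight $1/J_1$ and an independent type from $\tau_\sigma$, conditioned on each column containing at least $w/16$ slots of type $\mathrm A_\sigma$. Now $d$ is the same in all instances, and coverage and realizability hold as before. Some slot is sampled twice with probability at most $m^2/J_1\le7c_1^2$. Before conditioning, slots sampled once yield independent outcomes with law $\bar t$ under either sign. Appendix E.4 therefore gives the lower bound $mq/2$, which is of order $\sqrt{Sq}$. ∎

## Appendix G: Proof of Theorem 4.6

**(a) Upper bound.** Stationarity under $\beta$ gives $dP^j\le\bar\rho^jd$. Hence Theorem 4.2 applies with $\nu=d$ and $C=\bar\rho^k$. Choose $k,L,m$ as in Appendix E.1, with $q=1$.

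Because $d$ is unknown, compute the projection from $\lceil m\rceil$ fresh states:
$$\hat\theta=\frac{\sum_i\phi(s_i)V_k(s_i)}{\sum_i\phi(s_i)^2}.$$
Since $|\phi|\le1$ and $\|\phi\|_d\ge1/2$, Chebyshev's inequality bounds the additional error by $c\|V_k\|_\infty/\sqrt m$ with probability $0.99$. This is at most a constant times the last term of (4).

**(b) Lower bound.** Use a center $\mathsf c$ and two hubs $\mathsf h_+,\mathsf h_-$. A cell $y$ of type $(a,r)\in\{\pm1\}^2$ and intensity $\lambda$ contributes the cycle
$$\mathsf c\to\mathsf h_a\to y\to\mathsf c,$$
with flow $\lambda/(3m)$ on each edge. The last edge pays $r$, and the others pay zero. Add a reward-free self-loop of flow $(1/p-1)/6$ at each hub, where $p=(1-\gamma)/\gamma\le1$. Let transition probabilities be proportional to flows, and let each state's weight be its outgoing flow. The flows form a circulation, so the normalized weights are stationary.

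Under Poisson sampling, each edge of each cycle is observed $\mathrm{Poi}(\lambda/3)$ times. We also reveal which cycle produced each center-to-hub observation. Let $\tau_\sigma$ be uniform on $\{(1,\sigma),(-1,-\sigma)\}$. A single observation reveals either $a$ or $r$, so the mean types agree.

Apply Lemma E.1(iii) with $m=c_2S/\log S$, $x=4m/S$ and $\ell=\lceil2\log S\rceil$. Then $\vartheta=O(c_2)$ and $\mathrm{TV}\le2\vartheta$. With probability at least $0.99$:

- there are at most $S-3$ cells;
- each dust type has total intensity $(1/2+o(1))m$;
- the decoys have total intensity at most $10^3\vartheta m$.

Condition on this event and label the cells at random. As in Appendix E.4, an estimator using at most $m/2$ transitions guesses $\sigma$ incorrectly with probability at least $0.4$.

Let $\phi(\mathsf h_a)=a$, and let $\phi=0$ elsewhere. Grouping cells by type gives a seven-state chain, whose values and stationary probabilities are continuous in the four total cycle flows. In the limit $S\to\infty$, $c_2\to0$,
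$$V(\mathsf c)=0,\qquad V(y)=r,\qquad V(\mathsf h_a)=\frac{\gamma p\,\sigma a}{1-\gamma+\gamma p}=\frac{\sigma a}2.$$
The hubs, the cells and the center have total masses in the ratio $1/p:1:1$. In this limit $\|\phi\|_d^2\ge1/3$, $\|\Pi V-V\|_d^2=p/(1+2p)$, and
$$\frac{\|V\|_d^2}{\|\Pi V-V\|_d^2}=1+\frac1{4p}=\frac{4-3\gamma}{4(1-\gamma)}\ge\frac1{2(1-\gamma^2)}.$$
If $\sigma\hat\theta\le0$, then $\hat\theta\langle\phi,V\rangle_d\le0$, so $\|\phi\hat\theta-V\|_d\ge\|V\|_d$. Since $2/3<1/\sqrt2$, continuity proves the claim for a small $c_2$ depending on $\gamma$ and all large $S$. ∎

## Appendix H: Explicit comparison with prior work

**1. Bounds independent of the state space.** The guarantees in [5, 7] require an invertible FIM. Those in [8, 9] require pushforward or aggregated concentrability. Our results concern ordinary concentrability, under which dependence on $S$ is unavoidable.

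**2. Earlier lower bounds.** The idea of hiding a reachable subset among sampled but unreachable states is due to Foster et al. [11]. We add permutation layers, masks and decoys. For constant $q$, these raise the exponent $1/3$ to the optimal $1/2$ when $d$ is known and to the optimal $2/3$ when it is not. The lower bounds of [12] address instance-dependent approximation factors. Theorem 4.6 concerns the worst-case factor and identifies the sample size up to which it persists.

**3. Distribution testing.** Multiplying two independent TD errors at one state is Baird's double-sampling idea [1]. The exponent $2/3$, and the use of heavy elements to mask collisions, come from closeness testing [13]. The factor $q^{1/3}$ parallels its high-probability version [14], and the dependence on $\eta$ parallels tolerant testing [15].

**4. Estimating the unseen.** Poisson moment matching and the $S/\log S$ phenomenon come from [16, 17]. Our weights follow the approach of smoothed Good–Toulmin estimators [18]. Related logarithmic factors appear for one-step problems in [19, 20]. The additional steps here are to propagate the correction through Bellman updates, and to realize the indistinguishable populations in Markov processes that retain both coverage and realizability.
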